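\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On agnostic learning and the middle value of the loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
David, Moran and Yehudayoff separated realizable from agnostic learning using a loss with the values $0$, $1/2$ and $1$. This work asks whether the number $1/2$ matters. It has no effect on realizable learning or on uniform convergence. It does affect agnostic learning, and we determine how.

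We first work in Vapnik's general setting. We prove that composing the loss with a function $\varphi$ preserves the agnostic learnability of every problem if and only if $\varphi$ is continuous, nondecreasing and concave. The same holds for functions of several losses, with concavity in each variable separately. We then show the following.
\begin{itemize}
\item Every problem with loss values $0,a,1$ has a critical value $a^*$: it is agnostically learnable exactly when $a\ge a^*$.
\item For symmetric losses that vanish exactly on correct predictions, the possible finite values of $a^*/(1-a^*)$ are precisely the spectral radii of finite graphs and their limits. So the critical values begin $0,\ \frac12,\ 2-\sqrt2,\ \frac{\sqrt5-1}{2},\ldots$, and they fill an interval only from $0.673\ldots$ onwards.
\item A smooth and strongly concave change of the loss, such as raising $a$, preserves sample complexity $\eps^{-p}$ for every $p\ge2$, up to logarithmic factors. In contrast, truncating the loss can raise it from $\eps^{-2}$ to $\eps^{-3}$.
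\end{itemize}
\end{abstract}

\section{Introduction}

This work is about the dependence of agnostic learnability on the numerical values of the loss. Its starting point is an example of David, Moran and Yehudayoff~\cite{DMY}. They proved that under the zero/one loss every PAC learnable class is agnostic PAC learnable, and that this fails for a loss with three values. In their example the labels are the vertices of a graph, and the cost of predicting $p$ when the truth is $y$ is
\begin{equation}\label{eq:graphloss}
\ell_a(p,y)=\begin{cases}0& p=y,\\ a& p \text{ and } y \text{ are adjacent},\\ 1&\text{otherwise,}\end{cases}
\end{equation}
with $a=1/2$. We ask: \emph{what happens when the class and the graph stay fixed, and $a$ moves in $(0,1)$?}

One might expect nothing to happen. The losses $\ell_a$ are within constant factors of each other, so realizable learnability does not depend on $a$. They are Lipschitz functions of each other, so neither does uniform convergence. Agnostic learnability, however, has a sharp threshold, and spectral graph theory dictates where the threshold can lie. For instance, every class that is learnable at $a=0.58$ is learnable at $a=1/2$, but some class is learnable at $0.59$ and not at $0.58$.

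\paragraph{Changing the loss (Section~\ref{sec:change}).}
Uniform convergence survives every continuous change of the loss, by the contraction principle~\cite{LT} and the preservation theorems of~\cite{vdVW}. Accordingly, for finitely many labels or finite-dimensional outputs, wide families of losses have the same learnable classes~\cite{HKLM,RST}. Many learnable problems have no uniform convergence, however. Stochastic convex optimization~\cite{SSSS} and multiclass learning with infinitely many labels~\cite{BCDMY,Pab} are the main examples. We are not aware of a general preservation theorem that covers such problems.

We give a complete one: the operations that preserve agnostic learnability are the continuous functions that are nondecreasing and concave in each variable. This has several consequences:

(i) Minima, products and truncations of learnable losses are learnable. Maxima and squares need not be.

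(ii) In any bounded metric space of labels, learnability under the squared distance implies learnability under the distance. The converse is false.

(iii) No condition that is invariant under increasing bi-Lipschitz changes of the loss can characterize agnostic learnability. This is so even for metric losses with three values.

\paragraph{Three-valued losses (Section~\ref{sec:three}).}
Raising the middle value is a concave change, so each three-valued problem has a critical value $a^*$. In the general setting every number in $[0,1]$ occurs. For losses of the form~\eqref{eq:graphloss} we prove that $a^*<1$ occurs if and only if $a^*/(1-a^*)$ lies in the closure of the set of spectral radii of finite graphs. This set was studied by Smith~\cite{Smith}, Hoffman~\cite{Hoffman} and Shearer~\cite{Shearer}, and it has infinitely many gaps. The value $1/2$ used in~\cite{DMY} turns out to be the smallest positive critical value. Thresholds of a different kind, for the accuracy of a weak learner under a fixed loss on finitely many labels, appear in~\cite{dice}.

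\paragraph{Sample complexity (Section~\ref{sec:rates}).}
The simplest conversion of a learner for $\ell$ to a learner for $\varphi\circ\ell$ costs a factor of about $1/\eps^2$ in the sample size. When $\varphi$ is smooth and strongly concave we remove this factor by a chaining argument, which uses the given learner as a black box. We also show that when $\varphi$ has a corner, a factor of $1/\eps$ can be unavoidable.

\paragraph{Pointwise domination.}
The qualitative results rest on one observation. An agnostic learner promises to match the best hypothesis on average. By running it on sub-samples one gets more: a bounded list of outputs such that any given hypothesis is nearly matched, \emph{on almost every example}, by a mixture of members of the list. This strengthens the approximate compression of~\cite{DMY}. Concavity then enters through Jensen's inequality. Eigenvalues enter because, for the loss~\eqref{eq:graphloss}, domination is a Perron--Frobenius inequality.

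\section{Preliminaries}\label{sec:prel}

\subsubsection*{Learning problems}

A \emph{problem} consists of a set $\Z$ of examples, a set $\ff$ of allowed outputs, a nonempty class $\hh\subseteq\ff$, and a loss $\ell:\ff\times\Z\to[0,1]$. The risk of $f$ under a distribution $\D$ is $L_\D(f)=\E_{z\sim\D}\,\ell(f,z)$. To avoid questions of measurability, distributions on $\Z$ have countable support. Logarithms are natural, and $x_+=\max(x,0)$.

The problem is \emph{learnable with rate} $d(\eps,\delta)$ if for all $\eps,\delta\in(0,1)$ there is a learner $A$, with values in $\ff$, such that for every $\D$,
\[
\Pr_{S\sim\D^{d(\eps,\delta)}}\Big[L_\D(A(S))\le\inf_{h\in\hh}L_\D(h)+\eps\Big]\ge1-\delta .
\]
Thus ``learnable'' always means agnostic PAC learnable. The \emph{excess risk} of $f$ is $L_\D(f)-\inf_{\hh}L_\D$. With $d(\gamma/2,\gamma/2)$ examples the expected excess risk is at most $\gamma$. So a problem is not learnable if, for some $c>0$ and every sample size, every learner has expected excess risk at least $c$ on some distribution.

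Learners may be randomized. The results of Sections~\ref{sec:change} and~\ref{sec:three} also hold, with the same proofs, when all learners are required to be deterministic.

\subsubsection*{Lists}

A \emph{list procedure} maps a sample of some fixed length to a list $\LL\subseteq\ff$ of bounded size. Building a list and then choosing from it on fresh data is a standard device; see e.g.~\cite{HKLM}.

\begin{lemma}\label{lem:list}
Suppose that for every $\eps\in(0,1)$ there is a list procedure with
$\E\min_{f\in\LL}L_\D(f)\le L_\D(h)+\eps$ for all $\D$ and all $h\in\hh$. Then the problem is learnable.
\end{lemma}

\begin{proof}
By Markov's inequality, with probability at least $\eps/3$ the list has a member of excess risk at most $2\eps$. Take the union of $\lceil 3\log(2/\delta)/\eps\rceil$ independent lists, and output the member with least empirical risk on a fresh sample. If this sample is large enough, Hoeffding's inequality gives excess risk at most $3\eps$ with probability $1-\delta$.
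\end{proof}

\subsubsection*{Sets that are hard to guess}

Let $\Omega=\{(K,j,b):1\le j\le K,\ b\in\{0,1\}\}$. For a string $\sigma\in\{0,1\}^K$ let $\Omega_\sigma=\{(K,j,\sigma_j):j\le K\}$. Our impossibility results use the following fact, which holds because the unseen bits remain uniform.
\begin{itemize}
\item[$(*)$] Let $\sigma$ be uniform in $\{0,1\}^K$. Condition on at most $K/2$ uniform draws from $\Omega_\sigma$. Then for every string $\sigma'$, of any length, the expected fraction of $\Omega_\sigma$ that lies outside $\Omega_{\sigma'}$ is at least $1/4$.
\end{itemize}

\subsubsection*{Spectral radii}

Graphs are simple and undirected. The \emph{spectral radius} of a finite graph is the largest eigenvalue of its adjacency matrix $M$, and it equals the operator norm of $M$. If the graph is connected, the corresponding eigenvector can be taken to be a strictly positive probability vector, which we call its \emph{Perron distribution}. If $Mx\le cx$ for some strictly positive vector $x$, then the spectral radius is at most $c$. A graph with spectral radius $\lambda$ has maximum degree at most $\lambda^2$.

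Let $\Lambda\subseteq[0,\infty)$ be the closure of the set of spectral radii of finite graphs. The following description is needed only to interpret our results. The part of $\Lambda$ below $2$ is $\{2\cos(\pi/n):n\ge2\}$~\cite{Smith}. The part between $2$ and $\sqrt{2+\sqrt5}$ is countable~\cite{Hoffman}. Every number that is at least $\sqrt{2+\sqrt5}$ belongs to $\Lambda$~\cite{Shearer}.

\section{Changing the loss}\label{sec:change}

Subsection~\ref{sec:dom} establishes pointwise domination. Subsection~\ref{sec:conc} uses it to find all operations that preserve learnability, and Subsection~\ref{sec:app} gives applications.

\subsection{Learning implies pointwise domination}\label{sec:dom}

The first step is to run a learner on a reweighted distribution without knowing the weights. We use rejection sampling, as in~\cite{Freund,ZLA}, but only in the analysis. The procedure itself tries every sub-sample.

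\begin{lemma}\label{lem:weights}
Let $\gamma\in(0,1)$, and let $A$ have expected excess risk at most $\gamma$ from $m\ge1$ examples. Let $n=\lceil m/\gamma\rceil$ and $S\sim\D^n$. Let $\LL$ consist of the outputs of $A$ on all sub-samples of $S$ of size $m$. Then for every $h\in\hh$ and $w:\Z\to[0,1]$ there is a random member $f$ of $\LL$ with
\[
\E\,\E_{z\sim\D}\big[w(z)\big(\ell(f,z)-\ell(h,z)\big)\big]\le2\gamma .
\]
\end{lemma}

\begin{proof}
Let $\mu=\E_\D w$. We may assume that $\mu>0$. Keep each example $z$ of $S$ independently with probability $w(z)$. Given the set of kept positions, the kept examples are independent with distribution $w\D/\mu$.

If at least $m$ examples are kept, let $f$ be the output of $A$ on the first $m$ of them. This case contributes at most $\mu\gamma\le\gamma$. Otherwise let $f$ be any member of $\LL$. This case contributes at most
\[
\mu\Pr[\mathrm{Bin}(n,\mu)<m]=\sum_{j<m}\frac{j+1}{n+1}\Pr[\mathrm{Bin}(n+1,\mu)=j+1]\le\frac m{n+1}\le\gamma. \qedhere
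\]
\end{proof}

The second step is a boosting argument, with the potential function from Blackwell's approachability theorem~\cite{Blackwell}.

\begin{theorem}[Learning implies domination]\label{thm:dom}
For every learnable problem and every $\eta\in(0,1)$ there are a list procedure and an integer $T$ with the following property. For all $\D$ and $h\in\hh$ there are random members $f_1,\ldots,f_T$ of the list such that
\[
\E\,\E_{z\sim\D}\Big(\frac1T\sum_{t=1}^T\ell(f_t,z)-\ell(h,z)\Big)_+\le\eta .
\]
\end{theorem}

\begin{proof}
Let $\gamma=\eta^2/8$ and $T=\lceil2/\eta^2\rceil$. The list is the union of $T$ independent lists $\LL_1,\ldots,\LL_T$ from Lemma~\ref{lem:weights}.

Fix $\D$ and $h$. We choose $f_1,f_2,\ldots$ in turn, and write $\Delta_t(z)=\ell(f_t,z)-\ell(h,z)$ and $R_t=\Delta_1+\cdots+\Delta_t$. The function $w=(R_{t-1})_+/T$ has values in $[0,1]$ and is independent of $\LL_t$. Let $f_t\in\LL_t$ be given by Lemma~\ref{lem:weights} for this $w$. Pointwise,
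\[
(R_t)_+^2\le\big((R_{t-1})_++\Delta_t\big)^2\le(R_{t-1})_+^2+2Tw\Delta_t+1 .
\]
Taking expectations and summing gives $\E\,\E_z(R_T)_+^2\le4\gamma T^2+T\le\eta^2T^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Preserving learnability is equivalent to concavity}\label{sec:conc}

Let $\varphi:[0,1]^r\to[0,1]$. Given $r$ problems $(\ff_i,\hh_i,\ell_i)$ on the same $\Z$, their \emph{composition by} $\varphi$ has outputs $\prod_i\ff_i$, class $\prod_i\hh_i$, and loss
\[
\big((f_1,\ldots,f_r),z\big)\mapsto\varphi\big(\ell_1(f_1,z),\ldots,\ell_r(f_r,z)\big).
\]
We say that $\varphi$ \emph{preserves learnability} if the composition of learnable problems is always learnable. For $r=1$ this means that $\varphi\circ\ell$ is learnable whenever $\ell$ is.

\begin{theorem}[Concavity principle]\label{thm:conc}
A function $\varphi:[0,1]^r\to[0,1]$ preserves learnability if and only if it is continuous, and is nondecreasing and concave in each variable separately.
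\end{theorem}

For the ``only if'' direction we use a family of problems $P(\alpha;t_0,t_1;s,u)$, with all five parameters in $[0,1]$. The examples are the pairs $(x,\omega)\in(\mathbb R/\mathbb Z)\times\Omega$. The class $\hh=\ff$ has two kinds of members.
\begin{itemize}
\item For each half-open arc $I$ of length $\alpha$, the hypothesis $g_I$ has loss $t_1$ if $x\in I$, and $t_0$ otherwise.
\item For each string $\sigma$, the hypothesis $h_\sigma$ has loss $s$ if $\omega\in\Omega_\sigma$, and $u$ otherwise.
\end{itemize}

\begin{lemma}\label{lem:arcs}
Let $\bar t=(1-\alpha)t_0+\alpha t_1$. The problem $P(\alpha;t_0,t_1;s,u)$ is learnable if $\bar t\le\min(s,u)$. It is not learnable if $s<\min(\bar t,u)$.
\end{lemma}

\begin{proof}
Under every distribution, the average risk of $g_I$ over a uniformly random arc is $\bar t$. So in the first case some $g_I$ is at least as good as every $h_\sigma$. Arcs have finite VC dimension, and hence empirical risk minimization over the $g_I$ learns the problem.

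In the second case, fix a sample size $n$ and a large $K\ge2n$. Draw $\sigma$ uniformly from $\{0,1\}^K$, and let $\D$ be uniform on $\{1/K,\ldots,K/K\}\times\Omega_\sigma$. The risk of $h_\sigma$ is $s$. Every $g_I$ has risk at least $\bar t-1/K$. Given the sample, every $h_{\sigma'}$ has expected risk at least $s+(u-s)/4$, by $(*)$. So the expected excess risk is at least a positive constant that does not depend on $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Assume that $\varphi$ has the stated properties, and let $\eps>0$. By monotonicity and uniform continuity there is $C\ge1$ such that
\[
\varphi(t)\le\varphi(s)+\eps+C\sum_{i=1}^r(t_i-s_i)_+\qquad\text{for all }s,t\in[0,1]^r .
\]
Apply Theorem~\ref{thm:dom} to each problem with $\eta=\eps/(Cr)$, and take the product of the $r$ lists.

Fix $\D$ and $h=(h_1,\ldots,h_r)$. For each $i$ the theorem provides a sequence of members of the $i$'th list. Let $\bar\ell_i(z)$ be their average loss on $z$. Pick one term from each sequence, uniformly and independently. By Jensen's inequality, applied to one variable at a time, the expected composed loss on $z$ is at most $\varphi(\bar\ell_1(z),\ldots,\bar\ell_r(z))$. By the displayed inequality, the best member of the product list has expected risk at most $L_\D(h)+2\eps$. Lemma~\ref{lem:list} now applies.

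For the converse, suppose first that $r=1$ and that $\varphi$ preserves learnability. Composing $P(\alpha;t_0,t_1;s,u)$ with $\varphi$ applies $\varphi$ to its last four parameters.

\emph{Monotonicity.} If $t<s$ and $\varphi(s)<\varphi(t)$, then by Lemma~\ref{lem:arcs} the problem $P(1/2;t,t;s,t)$ is learnable and its composition is not.

\emph{Concavity.} Let $t_0<t_1$ and $s=(1-\alpha)t_0+\alpha t_1$. The problem $P(\alpha;t_0,t_1;s,t_1)$ is learnable. Suppose that $\varphi(s)<(1-\alpha)\varphi(t_0)+\alpha\varphi(t_1)$. Then also $\varphi(s)<\varphi(t_1)$, by monotonicity, and so the composition is not learnable.

\emph{Continuity.} A nondecreasing concave function on $[0,1]$ can be discontinuous only at $0$. Consider the problem on $\Z=\Omega$ whose only outputs are the $h_\sigma$, where now $h_\sigma$ has loss $0$ on $\Omega_\sigma$ and $1/|\sigma|$ elsewhere. It is learned by outputting any long string. After composition, $(*)$ shows that every learner has expected excess risk at least $(\varphi(0^+)-\varphi(0))/4$ on some distribution. Hence $\varphi(0^+)=\varphi(0)$.

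For general $r$, let all problems but one have a constant loss. This shows that $\varphi$ is nondecreasing, concave and continuous in each variable separately. Joint continuity follows from monotonicity. Indeed, the infimum of $\varphi(\min(t+\xi,\mathbf 1))$ over $\xi\in(0,1)^r$ can be taken one coordinate at a time, so it equals $\varphi(t)$. The same holds for the supremum of $\varphi(\max(t-\xi,\mathbf 0))$.
\end{proof}

\subsection{Applications}\label{sec:app}

The functions $\min(t_1,\ldots,t_r)$, $t_1t_2$ and $\min(t,c)$ satisfy the conditions of Theorem~\ref{thm:conc}. The first shows that the clustering version of any learnable problem is learnable: here one outputs $r$ hypotheses, and each example is served by the best of them. The last shows that truncated convex Lipschitz losses on the unit ball of a Hilbert space are learnable, although in general they have neither convexity nor uniform convergence. The functions $\max(t_1,t_2)$ and $t^2$ violate the conditions.

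Learnability also passes to uniform limits. If $|\ell-\ell'|\le\eps$ everywhere, then the excess risks under $\ell$ and $\ell'$ differ by at most $2\eps$. This gives the following.

\begin{corollary}[A critical exponent]\label{cor:exp}
Every problem has a number $p^*\in[0,\infty]$ such that, for $0<p<\infty$, the loss $\ell^p$ is learnable if and only if $p\le p^*$.
\end{corollary}

\begin{proof}
For $p<q$ the function $t^{p/q}$ is continuous, increasing and concave. Also, $t^q\to t^p$ uniformly on $[0,1]$ as $q\to p>0$.
\end{proof}

\section{Three-valued losses}\label{sec:three}

Subsection~\ref{sec:crit} defines the critical value and states which critical values are possible. The two directions of that statement are proved in Subsections~\ref{sec:realize} and~\ref{sec:gaps}.

\subsection{The critical value}\label{sec:crit}

Fix $\Z,\ff,\hh$ and a partition of $\ff\times\Z$ into three parts. For $a\in(0,1)$ let $\ell_a$ take the values $0$, $a$ and $1$ on these parts.

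\begin{theorem}[A critical value exists]\label{thm:crit}
There is $a^*\in[0,1]$ such that, for $a\in(0,1)$, the loss $\ell_a$ is learnable if and only if $a\ge a^*$. Every $a^*\in[0,1]$ occurs.
\end{theorem}

\begin{proof}
If $a<a'$, then $\ell_{a'}=\varphi\circ\ell_a$ for the increasing concave function
\begin{equation}\label{eq:mobius}
\varphi(t)=\frac{ct}{1+(c-1)t},\qquad c=\frac{a'(1-a)}{a(1-a')}>1 .
\end{equation}
So the set of learnable $a$ is closed upwards. It is closed in $(0,1)$ because learnability passes to uniform limits. By Lemma~\ref{lem:arcs}, the problem $P(\alpha;0,1;a,1)$ has critical value $\alpha$.
\end{proof}

We now turn to the supervised setting of~\cite{DMY}. A \emph{graph problem} consists of a domain $\X$, a graph $G$ on a label set $\Y$, and a class $\hh\subseteq\Y^\X$. The examples are the pairs $(x,y)$, all functions in $\Y^\X$ are allowed as outputs, and the loss of $f$ is $\ell_a(f(x),y)$ as in~\eqref{eq:graphloss}. These are exactly the symmetric losses with values in $\{0,a,1\}$ that vanish on the diagonal and nowhere else. For $a\ge1/2$ they are metrics. The \emph{class of constants} is the case in which $\X$ is a single point and $\hh=\Y$.

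Throughout this section we write
\[
\lambda=\frac a{1-a},\qquad\lambda^*=\frac{a^*}{1-a^*}\in[0,\infty].
\]

\begin{theorem}[Critical values are spectral]\label{thm:spec}
Every graph problem has $\lambda^*\in\Lambda\cup\{\infty\}$. Conversely, every element of $\Lambda\cup\{\infty\}$ equals $\lambda^*$ for the class of constants on some countable graph.
\end{theorem}

The values $\lambda^*=0,1,\sqrt2,\frac{1+\sqrt5}2$ give $a^*=0,\frac12,2-\sqrt2,\frac{\sqrt5-1}2$. In particular, a graph problem that is learnable for one $a<1/2$ is learnable for all $a$.

The theorem also shows that every $p^*\in(0,\infty)$ in Corollary~\ref{cor:exp} occurs for the constants in some countable metric space. Choose a graph with $2^{-p^*}\le a^*<1$, and use the metric $\ell_a$ with $a=(a^*)^{1/p^*}$. Since $\ell_a^{\,p}=\ell_{a^p}$, the critical exponent is $p^*$. For $p^*=1$ this is a space in which medians can be learned and Fr\'echet means cannot.

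Both directions of the theorem rest on one identity. Let $\Gamma$ be the complement of $G$, and let $\Gamma(y)$ be the set of neighbors of $y$ in $\Gamma$. For a distribution $\pi$ on $\Y$ write $\ell_a(\pi,y)=\E_{p\sim\pi}\,\ell_a(p,y)$. Then
\begin{equation}\label{eq:key}
\ell_a(\pi,y)-a=(1-a)\big(\pi(\Gamma(y))-\lambda\pi(y)\big).
\end{equation}
So $\pi$ does at least as well on $y$ as a $G$-neighbor of $y$ exactly when $\pi(\Gamma(y))\le\lambda\pi(y)$.

\subsection{Every spectral radius is critical}\label{sec:realize}

We first check that the points of $\Lambda$ can be approached from below.

\begin{lemma}\label{lem:below}
Every $\nu\in\Lambda$ is the supremum of the spectral radii of finite connected graphs that are at most $\nu$.
\end{lemma}

\begin{proof}
The spectral radius of a graph is that of one of its components, so we may ignore connectivity. The claim is clear unless $\nu$ is a limit of spectral radii that are strictly larger than $\nu$. In that case, replace each graph in the sequence by a minimal induced subgraph whose spectral radius exceeds $\nu$. The radii still tend to $\nu$, so the numbers of vertices tend to infinity.

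Consider one of these graphs, with $n>2$ vertices, adjacency matrix $M$, spectral radius $\nu'>\nu$, and a corresponding unit eigenvector $x$. Some vertex $v$ has $x_v^2\le1/n$. Setting $x_v$ to zero gives a vector $x'$ of norm at most $1$ with $\langle x',Mx'\rangle=\nu'(1-2x_v^2)$. Hence deleting $v$ leaves a graph with spectral radius at least $\nu(1-2/n)$. By minimality this radius is at most $\nu$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:spec}]
Let $\nu\in\Lambda\cup\{\infty\}$. Choose finite connected graphs $\Gamma_1,\Gamma_2,\ldots$ whose spectral radii $\lambda_i$ have supremum $\nu$. Let $\pi_i$ be the Perron distribution of $\Gamma_i$.

Let $B$ be the bipartite graph between the binary strings and $\Omega$ in which $\sigma$ is adjacent to the elements of $\Omega_\sigma$. Form $G_i$ from the complement of $\Gamma_i$ and a copy of $B$, by adding all edges between the two. We call the vertices of $\Gamma_i$ \emph{anchors}. Let $G$ be the disjoint union of the $G_i$. By~\eqref{eq:key}, every anchor $y$ of $G_i$ satisfies
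\begin{equation}\label{eq:anchor}
\ell_a(\pi_i,y)=a+(1-a)(\lambda_i-\lambda)\pi_i(y).
\end{equation}

\emph{The constants are learnable when $\lambda\ge\nu$.}
Let $h$ be a vertex of $G_i$ that is not an anchor. We claim that $\ell_a(\pi_i,y)\le\ell_a(h,y)$ for every $y\ne h$. If $y$ is an anchor of $G_i$, this follows from~\eqref{eq:anchor}. If $y$ is another vertex of $G_i$, the left side is $a$ and the right side is at least $a$. If $y$ is outside $G_i$, both sides are $1$. It follows that some anchor has risk at most $L_\D(h)+\D(h)$.

The loss of an anchor $u$ on $y$ is $1-(1-a)\mathbf 1[y\in N[u]]-a\mathbf 1[y=u]$, where $N[u]$ is the closed neighborhood of $u$ in $G$. Each $N[u]$ is one of the disjoint sets $G_i$ with at most $\nu^2$ points removed. So these neighborhoods have VC dimension at most $\nu^2+1$, and uniform convergence holds over the anchors.

Let the list consist of the sample points together with an anchor of least empirical risk. Take the sample large enough in terms of $\eps$ and $\nu$. If $\D(h)\ge\eps$, then $h$ is in the list with probability at least $1-\eps$. If $\D(h)<\eps$, or if $h$ is an anchor, then the listed anchor has expected risk at most $L_\D(h)+2\eps$. Lemma~\ref{lem:list} gives learnability.

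\emph{The constants are not learnable when $\lambda<\nu$.}
Fix $i$ with $\lambda_i>\lambda$. Given a sample size $n$, take $K\ge\max(2n,2/(1-a))$ and a uniform $\sigma\in\{0,1\}^K$. Let $\D$ be the equal mixture of $\pi_i$ and the uniform distribution on the copy of $\Omega_\sigma$ in $G_i$. The vertex $\sigma$ of $G_i$ has risk $a$. Given the sample, the expected risk of each possible output is bounded from below as follows.
\begin{itemize}
\item An anchor $u$ of $G_i$ has risk $a+\frac12(1-a)(\lambda_i-\lambda)\pi_i(u)$, by~\eqref{eq:anchor} and the symmetry of the loss.
\item A string in $G_i$ has expected risk at least $a+(1-a)/8$, by $(*)$.
\item An element of $\Omega$ in $G_i$ has risk at least $\frac12a+\frac12(1-1/K)\ge a+(1-a)/4$.
\item A vertex outside $G_i$ has risk $1$.
\end{itemize}
Since $\pi_i$ is strictly positive, all of these exceed $a$ by a positive constant that does not depend on $n$.
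\end{proof}

\subsection{No other value is critical}\label{sec:gaps}

The next lemma says that inside a gap of $\Lambda$, a mixture that works for $\lambda$ can be turned into one that works for a smaller $\lambda'$. The new mixture depends only on the old one. This is what allows us to apply it at points $x$ that do not appear in the sample.

\begin{lemma}\label{lem:repair}
Let $\Gamma$ be a graph on $\Y$, and let $\lambda>0$ lie outside $\Lambda$. Let $\lambda_0=\max(\Lambda\cap[0,\lambda])$ and $\lambda_0<\lambda'<\lambda$. For every $\eps\in(0,1)$ there is $\eta\in(0,1)$ with the following property. For every finitely supported distribution $\pi$ on $\Y$ there is a distribution $\pi'$ on the support of $\pi$ such that, for all $y\in\Y$:
\begin{enumerate}
\item If $\pi(y)\ge1-\eta$, then $\pi'(y)=1$.
\item If $\pi(\Gamma(y))\le\lambda\pi(y)+\eta$, then $\pi'(\Gamma(y))\le\lambda'\pi'(y)+\eps$.
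\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Lambda$ is closed, there is $\kappa\in(0,1]$ such that $\Lambda$ does not meet $(\lambda_0,\lambda+\kappa]$. Choose $k\ge1$ with $(\lambda+1)\sum_{j\ge k}(\lambda_0/\lambda')^j\le\eps$, and set
\[
\theta=\frac\eps{\lambda+1},\qquad\theta'=\frac\theta{(\lambda+1)^{k+1}},\qquad\eta=\min\Big(\kappa\theta',\frac1{\lambda+3}\Big).
\]
Let $U=\{y:\pi(\Gamma(y))\le\lambda\pi(y)+\eta\}$ be the set of labels to which item 2 applies.

Suppose first that some $v$ has $\pi(v)\ge1-\eta$. There is only one such $v$, and we let $\pi'$ be the point mass at it. No $y\in U$ is a $\Gamma$-neighbor of $v$, since that would give $1-\eta\le\lambda\eta+\eta$. So both items hold. From now on assume that there is no such $v$, so that item 1 is vacuous.

If $\pi(y)<\theta$ for all $y\in U$, take $\pi'=\pi$. Then $\pi'(\Gamma(y))\le\lambda\theta+\eta\le\eps$ on $U$.

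Otherwise fix $v\in U$ with $\pi(v)\ge\theta$. Let $W=\{y\in U:\pi(y)\ge\theta'\}$, and let $M$ be the adjacency matrix of the finite graph that $\Gamma$ induces on $W$. For $y\in W$,
\begin{equation}\label{eq:super}
\pi(\Gamma(y))\le(\lambda+\kappa)\pi(y).
\end{equation}
So the spectral radius of $M$ is at most $\lambda+\kappa$. It belongs to $\Lambda$, and therefore $\|M\|\le\lambda_0$. Let $e_v$ be the indicator vector of $v$, and define
\[
q=\sum_{j\ge0}(M/\lambda')^je_v,\qquad\pi'=q/\|q\|_1 .
\]
The series converges, $q\ge0$, and $\|q\|_1\ge1$. Moreover $Mq=\lambda'(q-e_v)\le\lambda'q$, which gives item 2 for $y\in W$.

It remains to treat $y\in U\setminus W$. For such $y$ we have $\pi(\Gamma(y))\le(\lambda+1)\theta'$. Hence $\Gamma(y)\cap W$ has at most $\lambda+1$ elements, and each such element $u$ has $\pi(u)\le\theta(\lambda+1)^{-k}$. By~\eqref{eq:super}, the value of $\pi$ changes by a factor of at most $\lambda+1$ along an edge inside $W$. So every walk in $W$ from $v$ to $u$ has length at least $k$, and
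\[
\pi'(u)\le q(u)\le\sum_{j\ge k}(\lambda_0/\lambda')^j .
\]
Summing over $u$ gives $\pi'(\Gamma(y))\le\eps$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:spec}]
Suppose that $\lambda^*\notin\Lambda\cup\{\infty\}$. Since $0\in\Lambda$, we have $a^*\in(0,1)$, and the problem is learnable at $a=a^*$. Choose $\lambda'$ as in Lemma~\ref{lem:repair} for $\lambda=\lambda^*$, and let $a'=\lambda'/(1+\lambda')<a$. We show that the problem is learnable at $a'$, which is a contradiction.

Given $\eps$, let $\eta$ be as in Lemma~\ref{lem:repair}, and let $\eta'=\eta\min(a,1-a)$. Apply Theorem~\ref{thm:dom} to $\ell_a$ with accuracy $\eps\eta'$, to get a list $\LL$ and an integer $T$.

We build a new list. For each sequence $f_1,\ldots,f_T\in\LL$ and each $x\in\X$, let $\pi_x$ be the distribution of $f_t(x)$ for a uniform $t$. Let $\pi'_x$ be given by Lemma~\ref{lem:repair}, and put $Q=\lceil T/\eps\rceil$. Choose functions $g_1,\ldots,g_Q:\X\to\Y$ so that, for every $x$, the values $g_1(x),\ldots,g_Q(x)$ lie in the support of $\pi'_x$, and the number of occurrences of each label $y$ is within $1$ of $Q\pi'_x(y)$. The support has at most $T$ labels, so
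\[
\frac1Q\sum_{j=1}^Q\ell_{a'}(g_j(x),y)\le\ell_{a'}(\pi'_x,y)+\eps\qquad\text{for all }x,y .
\]
The new list consists of these functions, over all sequences. Its size is at most $Q|\LL|^T$.

Fix $\D$ and $h\in\hh$, and consider the sequence provided by Theorem~\ref{thm:dom}. By Markov's inequality, outside a set of examples of expected measure at most $\eps$ we have
\[
\ell_a(\pi_x,y)\le\ell_a(h(x),y)+\eta'.
\]
We claim that every example satisfying this also satisfies $\ell_{a'}(\pi'_x,y)\le\ell_{a'}(h(x),y)+\eps$.
\begin{itemize}
\item If $h(x)=y$, then $a(1-\pi_x(y))\le\eta'$. So $\pi_x(y)\ge1-\eta$, and $\pi'_x(y)=1$.
\item If $h(x)$ is adjacent to $y$ in $G$, then~\eqref{eq:key} gives $\pi_x(\Gamma(y))\le\lambda\pi_x(y)+\eta$. Item 2 of the lemma, and~\eqref{eq:key} for $a'$, give $\ell_{a'}(\pi'_x,y)\le a'+\eps$.
\item Otherwise $\ell_{a'}(h(x),y)=1$, and there is nothing to prove.
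\end{itemize}
Hence, under $\ell_{a'}$, the best member of the new list has expected risk at most $L_\D(h)+3\eps$. Lemma~\ref{lem:list} completes the proof.
\end{proof}

\section{Sample complexity}\label{sec:rates}

Let $\varphi:[0,1]\to[0,1]$ be nondecreasing, concave and $1$-Lipschitz, and let $m=d(\eps/2,\eps/2)$. Apply Lemma~\ref{lem:weights} with $\gamma=\eps$, taking $w(z)\in[0,1]$ to be a supergradient of $\varphi$ at $\ell(h,z)$. This gives a list of size at most $\lceil m/\eps\rceil^m$ whose best member has expected excess risk at most $2\eps$ under $\varphi\circ\ell$. Choosing from the list to expected accuracy $O(\eps)$ takes $O(m\log(m/\eps)/\eps^2)$ further examples. So a rate of $\eps^{-2}$ becomes roughly $\eps^{-4}$.

The next theorem shows that this polynomial overhead disappears when $\varphi$ is smooth and strongly concave.

\begin{theorem}[Smooth changes preserve the rate]\label{thm:smooth}
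Let $\varphi:[0,1]\to[0,1]$ be twice differentiable, with $\varphi'$ and $-\varphi''$ taking values in $[1/\beta,\beta]$. Let $\ell$ be learnable with rate $d$. Let $J\ge1$ be an integer, $\eps=2^{-J}$, $\delta\in(0,1/e)$, and
\[
k=\log(1/\delta)+\max_{1\le j\le J}4^{-j}\,d(2^{-j},\delta).
\]
Then there is a randomized learner for $\varphi\circ\ell$ that uses $O(k/\eps^2)$ examples and has excess risk $O(J\eps)$ with probability at least $1-8J\delta$. The constants depend only on $\beta$.
\end{theorem}

For example, if $d(\eps,\delta)\le(d_0+\log(1/\delta))\,\eps^{-p}$ with $p\ge2$, then $\varphi\circ\ell$ obeys the same bound up to a factor that is polylogarithmic in $1/\eps$. The theorem applies to the function~\eqref{eq:mobius}, and so to raising the middle value.

The proof appears in Appendix~\ref{app:smooth}. The idea is that an output of accuracy $\gamma$ either already beats the target, or determines the right weights up to mean square error $O(\gamma)$. In the second case, selecting the next sub-sample takes only $O(\gamma)$ bits of side information per example.

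The conclusion fails for general Lipschitz concave functions.

\begin{theorem}[Truncation does not preserve the rate]\label{thm:kink}
For every small $\eps>0$ there is a problem with the following properties. It is learnable with rate $d(\gamma,\delta)=O(\log(2/\delta)/\gamma^2)$. Learning it under the loss $\min(\ell,1/2)$, with error $\eps$ and confidence $1/2$, requires $\Omega(\eps^{-3})$ examples. Both constants are absolute.
\end{theorem}

The problem is an instance of stochastic convex optimization, and is described in Appendix~\ref{app:kink}.

\section{Discussion and further research}

Without uniform convergence, a learner may have to compete with a hypothesis that it cannot find. It does so through a mixture of outputs, which are better than that hypothesis on some examples and worse on others. A concave change of the loss rewards this spread, and a convex change penalizes it. This explains why the middle value matters, and why it matters in only one direction.

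We leave three questions open. First, when $\ell$ has rate $\eps^{-2}$ and $\varphi$ is Lipschitz, nondecreasing and concave, Section~\ref{sec:rates} places the worst exponent for $\varphi\circ\ell$ between $3$ and $4$. We do not know its value. Second, the learner of Subsection~\ref{sec:gaps} crosses a gap of $\Lambda$ at a cost that we did not optimize. It would be interesting to know how the optimal sample complexity varies inside a gap. Third, a symmetric loss with four values has a region of learnable parameters in the plane. Theorem~\ref{thm:conc} constrains its shape, but we do not know which regions occur.

\appendix

\section{Smooth changes preserve the rate}\label{app:smooth}

We prove Theorem~\ref{thm:smooth}. The proof borrows three known devices: a change of measure as in importance sampling~\cite{CD}, chaining with empirical variances~\cite{AB}, and the use of a negative quadratic term to absorb a variance~\cite{LRS}.

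Write $\gamma_j=2^{-j}$ and $d_j=d(\gamma_j,\delta)$, so that $d_j\le k/\gamma_j^2$ for $1\le j\le J$. Let $A_j$ be the corresponding learner for $\ell$. For $f\in\ff$ let
\[
\Phi(f)=\E_{z\sim\D}\,\varphi(\ell(f,z)),\qquad w_f(z)=\frac{\varphi'(\ell(f,z))}{2\beta}\in\Big[\frac1{2\beta^2},\frac12\Big].
\]

\paragraph{The learner.}
Draw independent samples $S_1,\ldots,S_J$ of sizes $n_j=\lceil16\beta^2k/\gamma_j^2\rceil$, and a validation sample of size $n=\lceil k/\eps^2\rceil$. Their total size is $O(k/\eps^2)$. Fix any $g_0\in\ff$.

An \emph{$f$-trial at level $j$} keeps each example $z$ of $S_j$ independently with probability $w_f(z)$, and runs $A_j$ on the first $d_j$ kept examples. If too few are kept, it returns $g_0$.

The learner builds a tree of depth $J$ with root $g_0$. The children of a node $f$ at depth $j-1$ are the results of $N_j=\lceil4k\exp(C_1k/\gamma_j)\rceil$ $f$-trials at level $j$, run with independent coins. The constant $C_1$ is fixed below. Since $\sum_{i\le j}1/\gamma_i\le2/\gamma_j$, the number of nodes at depth $j$ is $\exp(O(k/\gamma_j))$.

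For an edge from $f$ to a child $g$ at depth $j$, put
\[
\Delta(z)=\varphi(\ell(g,z))-\varphi(\ell(f,z)),\qquad t_j=\frac\eps{16\beta^3\gamma_j}\le\frac1{16}.
\]
The \emph{score} of the edge is the average of $\Delta+t_j\Delta^2$ over the validation sample. The score of a node is the sum of the scores on its path from the root. The learner outputs a node $\hat g$ of least score, among the nodes of all depths.

\paragraph{Good nodes.}
Fix $h\in\hh$ with $\Phi(h)\le\inf_\hh\Phi+\eps$. Let $\D_h$ be the distribution proportional to $w_h\D$, and let
\[
\rho(f)=\E_{z\sim\D}\big(\ell(f,z)-\ell(h,z)\big)^2 .
\]
Call $g$ \emph{$j$-good} if $L_{\D_h}(g)\le L_{\D_h}(h)+\gamma_j$, where the risks are taken under $\ell$. The root is $0$-good. Taylor's theorem gives $\varphi(t)-\varphi(s)\le\varphi'(s)(t-s)-(t-s)^2/(2\beta)$. So every $j$-good $g$ satisfies
\begin{equation}\label{eq:good}
\Phi(g)-\Phi(h)\le\beta\gamma_j-\frac{\rho(g)}{2\beta}.
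\end{equation}
In particular, if $g$ is $j$-good and $\Phi(g)>\Phi(h)$, then $\rho(g)\le2\beta^2\gamma_j$.

\begin{lemma}\label{lem:child}
Condition on the tree up to depth $j-1$. Let $f$ be a node at that depth with $\rho(f)\le4\beta^2\gamma_j$. Then $f$ has a $j$-good child with probability at least $1-6\delta$.
\end{lemma}

\begin{proof}
Consider first an $h$-trial at level $j$. The number of kept examples is binomial with mean at least $8k/\gamma_j^2$. By Chernoff's bound it is less than $d_j$ with probability at most $e^{-k}\le\delta$. The kept examples have distribution $\D_h$, so the trial returns a $j$-good output with probability at least $1-2\delta$. By Markov's inequality, with probability at least $1-4\delta$ the sample $S_j$ is such that
\begin{equation}\label{eq:half}
\Pr[\text{the $h$-trial is $j$-good}\mid S_j]\ge1/2 .
\end{equation}
A random variable $X\in[0,1]$ has $\E e^X\le e^{2\E X}$. Hence, with probability at least $1-\delta$,
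\begin{equation}\label{eq:close}
\beta^2\sum_{z\in S_j}\big(\ell(f,z)-\ell(h,z)\big)^2\le\beta^2\big(2n_j\rho(f)+\log(1/\delta)\big)\le C_1k/\gamma_j ,
\end{equation}
for a constant $C_1$ that depends only on $\beta$.

Fix $S_j$ satisfying~\eqref{eq:half} and~\eqref{eq:close}. Let $P$ and $Q$ be the laws of the set of kept positions, together with the coins of $A_j$, in an $h$-trial and in an $f$-trial respectively. We have $|w_h-w_f|\le|\ell(h,\cdot)-\ell(f,\cdot)|/2$ and $w_f(1-w_f)\ge1/(4\beta^2)$. Therefore
\[
\E_Q\Big(\frac{dP}{dQ}\Big)^2=\prod_{z\in S_j}\Big(1+\frac{(w_h(z)-w_f(z))^2}{w_f(z)(1-w_f(z))}\Big)\le\exp(C_1k/\gamma_j).
\]
By Cauchy--Schwarz and~\eqref{eq:half}, an $f$-trial is $j$-good with probability at least $\frac14\exp(-C_1k/\gamma_j)$. So all $N_j$ trials fail with probability at most $e^{-k}\le\delta$.
\end{proof}

Start at the root, and move to the first good child at each step. Stop upon reaching depth $J$, or a node with $\Phi\le\Phi(h)$. By Lemma~\ref{lem:child}, with probability at least $1-6J\delta$ this gives a path $g_0,\ldots,g_\tau$ such that:
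\begin{itemize}
\item each $g_j$ is $j$-good;
\item $\rho(g_j)\le2\beta^2\gamma_j$ for $j<\tau$;
\item $\tau=J$ or $\Phi(g_\tau)\le\Phi(h)$.
\end{itemize}

\paragraph{The scores.}
Condition on the tree, and consider an edge at depth $j$. Write $t=t_j$, and recall that $|\Delta|\le1$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ gives
\[
\E\exp\big(-t(\Delta+t\Delta^2)\big)\le\exp(-t\,\E\Delta).
\]
The inequality $e^x\le1+x+x^2$ for $x\le1$ gives
\[
\E\exp\big(t(\Delta+t\Delta^2)\big)\le\exp\big(t\,\E\Delta+4t^2\,\E\Delta^2\big).
\]
Apply Markov's inequality to the products over the validation sample, and take a union bound over the edges at depth $j$. With probability at least $1-2\delta$, all these edges satisfy
\[
\E\Delta-b_j\le\text{score}\le\E\Delta+4t_j\,\E\Delta^2+b_j,\qquad\text{where } b_j=\frac{O(k/\gamma_j)}{n\,t_j}=O(\eps).
\]

Assume that this holds at all depths and that the path above exists. This has probability at least $1-8J\delta$. The terms $\E\Delta$ telescope along paths, and the score of $\hat g$ is at most that of $g_\tau$. Hence
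\[
\Phi(\hat g)\le\Phi(g_\tau)+\sum_{j=1}^\tau4t_j\,\E\Delta_j^2+O(J\eps),
\]
where $\Delta_j$ belongs to the edge from $g_{j-1}$ to $g_j$. Since $\varphi$ is $\beta$-Lipschitz,
\[
4t_j\,\E\Delta_j^2\le8\beta^2t_j\big(\rho(g_{j-1})+\rho(g_j)\big)=\frac\eps{\gamma_j}\cdot\frac{\rho(g_{j-1})+\rho(g_j)}{2\beta}.
\]
Each contribution here is $O(\eps)$, except possibly that of $\rho(g_\tau)$. Put $\theta=\eps/\gamma_\tau\le1$ and $x=\Phi(g_\tau)-\Phi(h)$. By~\eqref{eq:good},
\[
\Phi(\hat g)-\Phi(h)\le x+\theta\,\frac{\rho(g_\tau)}{2\beta}+O(J\eps)\le(1-\theta)x+\beta\eps+O(J\eps).
\]
Finally, $\theta=1$ or $x\le0$, so $(1-\theta)x\le0$. This proves Theorem~\ref{thm:smooth}.\qed

\section{Truncation does not preserve the rate}\label{app:kink}

We prove Theorem~\ref{thm:kink}. The second kind of example below follows a construction of Feldman~\cite{Feldman}.

\paragraph{The problem.}
Let $K=\lfloor(100\eps)^{-2}\rfloor$. By Hoeffding's inequality and a greedy choice, there is a set $V\subseteq\{\pm1/\sqrt K\}^K$ of size at least $e^{K/8}$ in which distinct vectors have inner product at most $1/2$. Let $\hh=\ff$ be the convex hull of $V$. The examples are the pairs $(i,s)\in[K]\times\{\pm1\}$ and the subsets $R\subseteq V$. Define
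\[
u(h,(i,s))=s\,h_i,\qquad u(h,R)=-1+\max_{v\in R}\big(\langle v,h\rangle-1/2\big)_+ ,
\]
where an empty maximum is $0$, and let $\ell=(1+u)/2$. The loss is convex and $1$-Lipschitz in $h$, and $\hh$ lies in the Euclidean unit ball. So online gradient descent with averaging learns the problem with rate $O(\log(2/\delta)/\gamma^2)$; see e.g.~\cite{SSSS}.

\paragraph{The distribution.}
The truncated loss is $(1+\min(u,0))/2$. Draw $v^*$ uniformly from $V$, and let $p=1/(4\sqrt K)$. With probability $1/2$ the example is a uniform pair $(i,s)$. Otherwise it is a set $R$ that omits $v^*$ and contains each other element of $V$ independently with probability $p$.

Over the pairs, the mean of $\min(u,0)$ is $-\|h\|_1/(2K)\ge-\|h\|_2/(2\sqrt K)$, with equality on $V$. Over the sets, truncation has no effect, and $u(v^*,R)=-1$. So under the truncated loss,
\[
L_\D(h)-L_\D(v^*)\ge\frac{1-\|h\|_2}{8\sqrt K}+\frac14\,\E_R\max_{v\in R}\big(\langle v,h\rangle-1/2\big)_+ ,
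\]
and both terms are nonnegative.

Let $v(h)\in V$ maximize $\langle v,h\rangle$. Since $h$ is a convex combination of $V$, we have $\|h\|_2^2\le\langle v(h),h\rangle$. If this maximum is at most $3/4$, the first term is at least $1/(64\sqrt K)$. If it is larger and $v(h)\ne v^*$, the second term is at least $p/16=1/(64\sqrt K)$. Since $1/(64\sqrt K)>\eps$, every $h$ of excess risk at most $\eps$ has $v(h)=v^*$.

\paragraph{Finding $v^*$ is hard.}
Given $n$ examples, $v^*$ is uniform among the elements of $V$ that lie in none of the observed sets. Condition on the number of sets in the sample. The number of such elements other than $v^*$ is then $\mathrm{Bin}(|V|-1,q)$, for some $q\ge(1-p)^n\ge e^{-2pn}$. So any learner identifies $v^*$ with probability at most
\[
\E\,\frac1{1+\mathrm{Bin}(|V|-1,q)}\le\frac1{|V|\,q}\le e^{2pn-K/8}.
\]
For this to be at least $1/2$ we need $n=\Omega(K/p)=\Omega(K^{3/2})=\Omega(\eps^{-3})$.\qed

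\end{document}
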